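# A short proof of the convergence theorem for similarity between graph vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel, Gajardo, Heymans, Senellart and Van Dooren define the similarity matrix of two directed graphs as a limit of normalized even iterates. The definition rests on a theorem about a non-zero symmetric non-negative matrix. From every positive starting vector, the even and the odd iterates of the power method converge. The limits are exactly the normalized projections of positive vectors on the dominant invariant subspace, and the even limit from the all-ones vector is the only one of largest 1-norm. We prove the whole theorem in three short steps, using only the diagonalization of a symmetric matrix and the Cauchy–Schwarz inequality. The Perron–Frobenius result on which the original proof depends becomes a consequence. We then deduce the corresponding statements for two graphs with at least one edge each, correcting one of them.

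## 1. From hubs and authorities to similarity scores

Kleinberg's method for ranking web pages [5] gives each page two scores. A page is a good hub when it links to good authorities, and a good authority when good hubs link to it. If $B$ is the adjacency matrix of the link graph, the two score vectors are updated by $(h,a)\mapsto(Ba,B^Th)$ and then rescaled. This is an instance of the iteration

$$z_{k+1}=\frac{Mz_k}{\|Mz_k\|_2},\qquad z_0>0, \tag{1}$$

with $M$ symmetric and non-negative. Inequalities between vectors or matrices are always meant entry by entry, and $\mathbf 1$ denotes a vector or matrix of ones.

The graph with the single edge $1\to2$ already shows what can go wrong. Its update is

$$(h_1,h_2,a_1,a_2)\mapsto(a_2,0,0,h_1).$$

Unless $h_1=a_2$, the iterates alternate between two vectors, and these depend on the start. The iterates also cease to be positive after one step.

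Blondel, Gajardo, Heymans, Senellart and Van Dooren [1, Theorem 2] showed how to extract canonical scores nonetheless. For any non-zero symmetric $M\ge0$, the even and odd subsequences of (1) converge, and the even limit from $z_0=\mathbf 1$ is distinguished among all limits by having the largest 1-norm. They applied this to the map

$$L(X)=BXA^T+B^TXA, \tag{2}$$

where $A$ and $B$ are the adjacency matrices of two directed graphs. The resulting limit is their *similarity matrix*. Hubs and authorities correspond to the case where the first graph is a single edge.

The crux of the theorem is that the starting vector has a non-zero component in the dominant invariant subspace. This follows once the orthogonal projector $\Pi$ on that subspace is known to be non-negative. The proof in [1] obtains this from a preliminary theorem, which permutes the matrix into irreducible blocks, applies Perron–Frobenius theory to each block, and assembles a non-negative orthonormal basis. It then checks separately that the even and odd projections do not vanish, and uses a perturbation to identify the set of limits.

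The proof below rests on two observations. First, $\Pi$ is a limit of non-negative matrices, so the preliminary theorem is not needed. Second, the odd iterates from one positive vector are the even iterates from another. This gives the odd limits and the set of all limits at once.

The ingredients have precedents. The expansion of the even powers of $M$ and the use of the Cauchy–Schwarz inequality come from [1], as does the device of filling in the zero entries of a vector, which is used there at a different point. Reading a sign from a limit of non-negative iterates is also a known idea. The closest instance I know is the analysis of hubs and authorities by Easley and Kleinberg [3, §14.6]. They find one positive vector that is not orthogonal to a leading eigenvector of $BB^T$, deduce that the limit from this vector is non-negative, and then pass to other positive vectors. Taking the limit of the matrix powers themselves replaces these stages by one, whatever the multiplicity of the eigenvalue. Stembridge [6] develops general Perron–Frobenius theory from limits of scaled powers, using the Jordan form. For the effect of the starting vector on Kleinberg's scores see [4], and for affine variants of (1) see [2]. The contribution of this note is the shorter route to the full theorem of [1].

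Section 2 contains the theorem and its proof. Section 3 applies it to pairs of graphs.

## 2. Powers of a symmetric non-negative matrix

For $x\neq0$, write $N(x)=x/\|x\|_2$. We use the fact that a real symmetric matrix $M$ has real eigenvalues and an orthonormal basis of eigenvectors. Its *spectral radius* $\rho$ is the largest modulus of an eigenvalue, and is positive when $M\ne0$. Its *dominant invariant subspace* is the span of the eigenvectors with eigenvalue $\rho$ or $-\rho$.

The following is Theorem 2 of [1]. The hypothesis $M\neq0$ is implicit there, since (1) is otherwise undefined.

**Theorem 1.** *Let $M\neq0$ be a symmetric non-negative matrix with spectral radius $\rho$, and let $\Pi$ be the orthogonal projector on its dominant invariant subspace.*

*(a) For every $z_0>0$ the sequence (1) is well defined, and*

$$z_{2k}\to z_{even}(z_0)=N(\Pi z_0),\qquad z_{2k+1}\to z_{odd}(z_0)=N(\Pi Mz_0).$$

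*(b) If $-\rho$ is not an eigenvalue, so that $\Pi$ projects on the eigenspace of $\rho$, then the whole sequence converges to $N(\Pi z_0)$.*

*(c) The set $Z=\{z_{even}(z_0),\,z_{odd}(z_0):z_0>0\}$ equals $\{N(\Pi z):z>0\}$.*

*(d) The vector $z_{even}(\mathbf 1)$ is the unique element of $Z$ of largest 1-norm.*

*Proof.* Dividing $M$ by $\rho$ changes neither the iterates nor the claimed limits, so assume $\rho=1$.

*Even iterates.* For an eigenvalue $\lambda$, the power $\lambda^{2k}$ equals $1$ if $\lambda=\pm1$ and tends to $0$ otherwise. Hence

$$M^{2k}\to\Pi. \tag{3}$$

Thus $\Pi\ge0$. Since $\Pi\ne0$ and $z_0>0$, it follows that $M^{2k}z_0\to\Pi z_0\neq0$. So no $M^kz_0$ vanishes, $z_k=N(M^kz_0)$ for $k\ge1$, and $z_{2k}\to N(\Pi z_0)$.

*Odd iterates.* Let $w>0$ be the vector $Mz_0$ with its zero entries replaced by ones. These entries correspond to zero rows of $M$, and so by symmetry to zero columns. Therefore $M^{2k}w=M^{2k}(Mz_0)$ for $k\geq1$. By (3) and the first step, $\Pi w=\Pi Mz_0$ and

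$$z_{2k+1}=N(M^{2k}w)\to z_{even}(w)=N(\Pi Mz_0).$$

This proves (a), and also (c), since every odd limit is an even limit. If $-1$ is not an eigenvalue, then $\Pi M=\Pi$ and the two limits agree, which is (b).

*Largest 1-norm.* Every $x\in Z$ satisfies $x\ge0$, $\Pi x=x$ and $\|x\|_2=1$. By the Cauchy–Schwarz inequality,

$$\|x\|_1=\mathbf 1^T\Pi x=(\Pi\mathbf 1)^Tx\le\|\Pi\mathbf 1\|_2, \tag{4}$$

with equality if and only if $x=N(\Pi\mathbf 1)=z_{even}(\mathbf 1)$. This is (d). ∎

The rate of convergence found in [1] is also visible in (3). Let $\mu$ be the largest modulus of an eigenvalue other than $\pm\rho$, with $\mu=0$ if there is none. Then $\|(M/\rho)^{2k}-\Pi\|_2=(\mu/\rho)^{2k}$ for $k\ge1$, so both subsequences converge with error $O((\mu/\rho)^{2k})$.

The preliminary result [1, Theorem 1] played no part above, and it now follows in a few lines.

**Corollary 2.** *Let $M\ne0$ be symmetric and non-negative. Then $\rho$ is an eigenvalue of $M$, with equal algebraic and geometric multiplicities. Its eigenspace has a non-negative orthogonal projector and a basis of non-negative vectors.*

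*Proof.* Put $P=\frac12(\Pi+M\Pi/\rho)$. This matrix fixes the eigenvectors for $\rho$ and annihilates all other eigenvectors, so it is the orthogonal projector on $\ker(M-\rho I)$. Since $\Pi\geq0$, we have $P\ge\frac12\Pi\ge0$, and in particular $P\neq0$. A basis of its range can be chosen among its columns. The multiplicities agree because $M$ is diagonalizable. ∎

## 3. The similarity matrix of two graphs

Let $G_A$ and $G_B$ be directed graphs on $n_A$ and $n_B$ vertices, each with at least one edge, and let $A$ and $B$ be their adjacency matrices. The map $L$ in (2) acts on $n_B\times n_A$ matrices. For such a matrix, $\|X\|_F$ and $\|X\|_1$ denote the Euclidean norm and the 1-norm of its list of entries. The next statement is Theorem 3 of [1].

**Theorem 3.** *Suppose that $G_A$ and $G_B$ each have an edge. For every $Z_0>0$, the even and odd subsequences of*

$$Z_{k+1}=L(Z_k)/\|L(Z_k)\|_F$$

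*converge. In the set $Z$ of all limits so obtained, the even limit $\mathbf S$ from $Z_0=\mathbf 1$ is the unique matrix of largest 1-norm.*

*Proof.* The coefficient of $x_{rs}$ in $L(X)_{ij}$ is $b_{ir}a_{js}+b_{ri}a_{sj}$. It is non-negative, and unchanged when the pairs $(i,j)$ and $(r,s)$ are exchanged. Some coefficient is non-zero because both graphs have an edge. So Theorem 1 applies to the matrix $M$ of $L$. ∎

Theorem 4 of [1] goes on to identify $Z$ with the set of positive maximizers of $\|L(X)\|_F/\|X\|_F$. Even after normalization, this needs a correction. When both graphs are the single edge $1\to2$, we have $L(X)=\operatorname{diag}(x_{22},x_{11})$. All maximizers are then diagonal, so none is positive. The statement becomes true if positivity is required exactly where $\mathbf S$ is positive.

**Theorem 4.** *Suppose that $G_A$ and $G_B$ each have an edge. Let $K$ be the set of non-negative matrices of unit Frobenius norm that maximize $\|L(X)\|_F/\|X\|_F$ over all $X\ne0$. Then $Z$ consists of the members of $K$ whose zero entries are exactly those of $\mathbf S$. Moreover, $\mathbf S$ is the unique matrix of largest 1-norm in all of $K$.*

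*Proof.* Regard matrices as vectors, as in the preceding proof. Expansion in an orthonormal eigenbasis shows that $\|Mx\|_2\le\rho\|x\|_2$, with equality if and only if $\Pi x=x$. Thus

$$K=\{x\ge0:\ \Pi x=x,\ \|x\|_2=1\}\supseteq Z.$$

These are the only properties of $x$ used in (4), which proves the last assertion.

For every $z>0$, the zero entries of $\Pi z$ correspond exactly to the zero rows of $\Pi$. So all members of $Z$ have the same zero entries as $\mathbf S$. Conversely, let $x\in K$ have these zero entries, and replace them by ones to obtain $z>0$. The corresponding columns of $\Pi$ vanish by symmetry, so $\Pi z=\Pi x=x$ and $x\in Z$. ∎

## 4. Concluding remarks

The two hypotheses on $M$ meet in the limit (3). Symmetry makes the limit exist and identifies it as an orthogonal projector, and non-negativity passes to the limit. It is therefore never necessary to locate the connected components of the underlying graph or to count the dominant eigenvectors.

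The arguments of Section 3 use only that $A$ and $B$ are non-zero and non-negative. They apply without change to graphs with non-negative real weights, the extension noted in [1], provided each graph has an edge of positive weight.
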